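# Dwell-time loss of polynomial ISS-Lyapunov functions for impulsive systems with analytic semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much dwell time is lost when local input-to-state stability (ISS) of an impulsive system on a Hilbert space is verified by a time-independent polynomial Lyapunov function. Suppose that, in some equivalent norm, the linearized flow decays at unit rate, has a fixed analyticity constant, and has a generator bounded by $\kappa$. For every even $q$ we construct a Lyapunov function of degree $q$ whose dwell time exceeds that of the norm by at most $\frac2q\ln\ln\kappa+O(1)$, independently of the dimension. The leading term is optimal. The heat equation and its finite-dimensional truncations admit jumps of rank two which preserve ISS for all impulse time sequences, but for which every polynomial Lyapunov function of degree at most $q$ needs dwell time $(\frac2q-o(1))\ln\ln\kappa$. Here $\kappa$ bounds the generator on the modes affected by the jump. Finally, we give a system with an unbounded generator and a jump of rank one which is ISS for all sequences but has no polynomial Lyapunov function with a linear jump rate, coercive or not.

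## 1. Introduction

An impulsive system combines a continuous flow with jumps at prescribed moments. Its input-to-state stability is usually verified with a function which decays along the flow and grows in a controlled way at the jumps. Comparing the two rates gives a dwell time, that is, a bound on how often the impulses may occur [9].

Dashkovskiy and Mironchenko [7] developed this method for systems on Banach spaces and for Lyapunov functions with nonlinear rates. For analytic semigroups on Hilbert spaces they also gave a linearization theorem [7, Theorem 7], which produces a quadratic Lyapunov function from a coercive solution of the Lyapunov equation. That function is chosen without regard to the jump map, and its dwell time is not compared with the best one. We ask how far the construction can be improved by a better quadratic function, or by a polynomial of higher degree.

The known converse theorems do not answer this question. Those in [6] and, for switched systems, in [8] provide norms or Lipschitz functions. For arbitrary impulse times the quadratic conditions of [6] are only sufficient.

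Quantitative results are available in discrete time. For $k$ matrices, polynomials of degree $q$ approximate the joint spectral radius within a factor $k^{1/q}$ [3, 14]. But an impulsive system has a continuum of transition maps between jumps, and its Lyapunov function must decrease along the whole flow. For switched systems the necessary degree can be arbitrarily large near the boundary of stability [1, 11]. In infinite dimensions, an exponentially stable analytic semigroup need not have a coercive quadratic Lyapunov function, although it always has a non-coercive one; see [12] and the references there.

Our aim is to find the worst-case loss for analytic semigroups. The paper has a constructive part and a negative part.

We first assume that the generator is bounded and that some equivalent norm is a Lyapunov function. We replace this norm by a polynomial of even degree $q$ at a cost of at most $\frac2q\ln\ln\kappa+O(1)$ in dwell time. Here $\kappa$ is the stiffness, that is, the size of the generator relative to the decay rate. Both $\kappa$ and the analyticity constant are measured in the given norm. The term $O(1)$ refers to $\kappa\to\infty$ with the other constants fixed.

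Next we prove a lower bound with the same leading term, already for the heat equation. It covers all polynomial Lyapunov functions of degree at most $q$ which decrease along the flow. They need not be homogeneous, convex or sums of squares, and their rates may be nonlinear. The two bounds also give the asymptotics of the degree needed to prove ISS for all impulse time sequences when the stability margin is fixed.

Finally, we show that with an unbounded generator a jump of rank one can exclude all polynomial Lyapunov functions with a linear jump rate, including the non-coercive ones.

Several ingredients come from earlier work. Summation over products and passage to tensor powers are used in [3, 14]. Logarithmic estimates for the functional calculus of a single analytic semigroup are proved in [17, 16]; they are the closest precedent for the factor $\ln\kappa$ below. Multipliers of conditional bases are a classical source of counterexamples [2], and the use of Blaschke products for exponential sums goes back to Newman [13]. The main new tool is Lemma 3, an inequality for arbitrary polynomials which decrease along a diagonal flow.

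Section 2 contains the definitions. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats unbounded generators, and Section 6 lists open questions.

## 2. Preliminaries

Let $X$ be a real Hilbert space with norm $\|\cdot\|$, and let $U$ be a Banach space. Inputs are bounded, piecewise continuous and right-continuous. For an increasing sequence $T$ of impulse times without finite accumulation points, consider

$$
\begin{cases}
\dot x(t)=Ax(t)+Cu(t)+f(x(t),u(t)), & t\notin T,\\
x(t)=Dx^-(t)+Fu^-(t)+g(x^-(t),u^-(t)), & t\in T.
\end{cases}\tag{2.1}
$$

Here $A$ generates an analytic semigroup $S(t)$, and $C,D,F$ are bounded linear operators. The maps $f,g$ are continuous and are $o(\|x\|+\|u\|_U)$ at the origin. We assume that mild solutions exist and are unique. The system is *linear* if $f=g=0$.

We use the standard classes $\mathcal K_\infty$ and $\mathcal{KL}$, and write $\mathcal P$ for the continuous positive definite functions on $\mathbb R_+$. The system is *uniformly ISS* over a set of sequences if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, common to these sequences, such that all solutions satisfy

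$$\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\gamma(\sup\nolimits_s\|u(s)\|_U).$$

For local ISS (LISS) this is required only for small initial states and inputs.

**Definition 1** ([7], the case of a stabilizing flow). A continuous function $V$ is a *LISS-Lyapunov function* with rates $\varphi,\alpha\in\mathcal P$ if there are $\psi_1,\psi_2,\chi\in\mathcal K_\infty$ such that, for all small $x$ and all small inputs $u$ with $u(0)=\xi$, we have $\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)$ and

$$
V(x)\ge\chi(\|\xi\|_U)\ \Rightarrow\
\begin{cases}\dot V_u(x)\le-\varphi(V(x)),\\ V(Dx+F\xi+g(x,\xi))\le\alpha(V(x)).\end{cases}
$$

Here $\dot V_u$ is the upper right Dini derivative along the flow. If no smallness is needed, $V$ is an *ISS-Lyapunov function*. It is *exponential* with coefficients $c>0$, $d\in\mathbb R$ if $\varphi(s)=cs$ and $\alpha(s)=e^{-d}s$.

We regard the rates as part of $V$ and define its *dwell time* by

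$$\tau(V):=\liminf_{a\to+0}\int_a^{\alpha(a)}\frac{ds}{\varphi(s)}.$$

For an exponential function $\tau(V)=-d/c$. If $d<0$, it guarantees (L)ISS for every average dwell time greater than $\tau(V)$ [7, Theorems 5, 6]. A periodic sequence with period less than $\tau(V)$ satisfies neither the fixed dwell-time condition of [7, Theorem 1] nor, for exponential $V$, the generalized average condition of [7, Theorem 5]. Thus a lower bound for $\tau(V)$ limits both criteria.

A *polynomial* on $X$ is a finite sum of diagonals of bounded multilinear forms. Our lower bound holds for a wider class.

**Definition 2.** A Lyapunov function has *order at most $q$* if on each finite-dimensional subspace $V(x)=Q(x)+o(\|x\|^q)$ as $x\to0$, where $Q$ is a polynomial of degree at most $q$ which vanishes identically on no line through the origin.

This includes all polynomial Lyapunov functions of degree at most $q$, and all $C^q$ Lyapunov functions bounded below by a positive multiple of $\|x\|^q$.

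The following standard argument reduces the construction of Lyapunov functions to the pair $(A,D)$.

**Lemma 1.** *Let $V$ be a homogeneous polynomial of degree $q$ with $V(x)\ge\|x\|^q$, or an equivalent norm (then put $q=1$). Suppose that $c>0$ and*

$$V(S(t)x)\le e^{-ct}V(x),\qquad V(Dx)\le e^{-d}V(x)\qquad(x\in X,\ t\ge0).$$

*Then for every $\varepsilon\in(0,c)$ the function $V$ is an exponential LISS-Lyapunov function for (2.1) with coefficients $c-\varepsilon$, $d-\varepsilon$. For a linear system it is an ISS-Lyapunov function.*

*Proof.* The function $V$ is comparable with $\|x\|^q$, and for some $M$

$$|V(x+y)-V(x)|\le M(\|x\|+\|y\|)^{q-1}\|y\|.$$

Fix $\nu>0$ and let $\chi(s)$ be a sufficiently large multiple of $s^q$. Then $V(x)\ge\chi(\|\xi\|_U)$ implies that $C\xi+f(x,\xi)$ and $F\xi+g(x,\xi)$ have norms at most $\nu\|x\|$. This holds for small $x$, and for all $x$ in the linear case.

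The mild solution equals $S(t)x+t(C\xi+f(x,\xi))+o(t)$. Hence $\dot V_u(x)\le-cV(x)+M\nu\|x\|^q$. The value of $V$ after a jump is at most $e^{-d}V(x)+M(\|D\|+\nu)^{q-1}\nu\|x\|^q$. It remains to take $\nu$ small. ∎

## 3. Construction of polynomial LISS-Lyapunov functions

Let $|\cdot|$ be an equivalent norm on $X$. We use the same symbol for the induced operator norm. Assume that for some $K\ge1$, $\kappa\ge2$, $\theta\in\mathbb R$ and all $t>0$

$$|S(t)|\le e^{-t},\qquad |tAS(t)|\le K,\qquad |A|\le\kappa,\qquad |D|\le e^{\theta}.\tag{3.1}$$

The decay rate $1$ fixes the unit of time. We call $K$ the analyticity constant and $\kappa$ the stiffness. By Lemma 1, the norm is a Lyapunov function with dwell time arbitrarily close to $\theta$.

**Theorem 1.** *Let (3.1) hold, let $q\ge2$ be even, and put $\ell:=1+\ln(1+\kappa)$. Then (2.1) has an exponential LISS-Lyapunov function $V$ which is a homogeneous polynomial of degree $q$ and satisfies*

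$$\tau(V)\le\frac{\ell}{\ell-1}\Big(\theta+\frac2q\ln(4qK\ell)\Big).\tag{3.2}$$

*For a linear system $V$ is an ISS-Lyapunov function.*

*Proof.* Put $p:=q/2$ and $\gamma:=1-1/\ell\in(\frac12,1)$, and define

$$\omega(t):=e^{q\gamma t}\big(\min\{t,1\}+1/\kappa\big),\qquad b(t):=p\,|AS(t)|\,|S(t)|^{p-1}.$$

We start with two scalar estimates. Since $q\gamma\ge1$,

$$\int_0^\infty\frac{dt}{\omega(t)}\le\int_0^1\frac{dt}{t+1/\kappa}+\int_1^\infty e^{-t}dt\le\ell.\tag{3.3}$$

For $t\le1$ we have $|AS(t)|\le\min\{\kappa,K/t\}\le2K/(t+1/\kappa)$, and so $\omega b^2\le4e^2p^2K^2/(t+1/\kappa)$. For $t\ge1$ we have $|AS(t)|\le Ke^{1-t}$, and so $\omega b^2\le2e^2p^2K^2e^{-qt/\ell}$. Integration gives

$$G:=\ell\int_0^\infty\omega b^2\,dt\le5e^2p^2K^2\ell^2\le10(qK\ell)^2.\tag{3.4}$$

Let $X^{\otimes p}$ be the Hilbert tensor power, in which $\|x_1\otimes\dots\otimes x_p\|=\prod\|x_i\|$. For $k\ge0$ define

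$$Y_k(t_0,\dots,t_k;x):=\partial_{t_0}\cdots\partial_{t_k}\big(S(t_k)DS(t_{k-1})\cdots DS(t_0)x\big)^{\otimes p},$$

$$V_k(x):=\ell^{k+1}\int_{\mathbb R_+^{k+1}}\omega(t_0)\cdots\omega(t_k)\,\|Y_k(t_0,\dots,t_k;x)\|^2\,dt_0\cdots dt_k.$$

Choose $M$ with $\|\cdot\|\le M|\cdot|$. By the product rule, $Y_k$ is a sum of $p^{k+1}$ elementary tensors. In each of them, for every $j$, one tensor factor contains $AS(t_j)$ and the other $p-1$ contain $S(t_j)$. Estimating each factor in the norm $|\cdot|$, we obtain

$$\|Y_k\|\le M^p|x|^pe^{kp\theta}\prod_{j=0}^kb(t_j),\qquad V_k(x)\le M^qG^{k+1}e^{kq\theta}|x|^q.\tag{3.5}$$

The same estimate holds with different vectors in the tensor factors. Hence $V_k$ is the diagonal of a $q$-linear form of norm at most $M^qG^{k+1}e^{kq\theta}$.

Replacing $x$ by $S(h)x$ in $Y_k$ shifts $t_0$ to $t_0+h$. Since $\omega(t-h)\le e^{-q\gamma h}\omega(t)$ for $t\ge h$, it follows that

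$$V_k(S(h)x)\le e^{-q\gamma h}V_k(x).\tag{3.6}$$

Next, $S(t_0)x\to0$ as $t_0\to\infty$, and therefore

$$\int_0^\infty Y_{k+1}(t_0,t_1,\dots,t_{k+1};x)\,dt_0=-Y_k(t_1,\dots,t_{k+1};Dx),\qquad\int_0^\infty Y_0(t_0;x)\,dt_0=-x^{\otimes p}.$$

The Cauchy–Schwarz inequality and (3.3) yield

$$V_k(Dx)\le V_{k+1}(x),\qquad\|x\|^q\le V_0(x).\tag{3.7}$$

Finally, put $\Lambda:=15(qK\ell)^2e^{q\theta}$ and $V:=\sum_{k\ge0}\Lambda^{-k}V_k$. By (3.4) and (3.5) the corresponding series of $q$-linear forms converges in norm. Thus $V$ is a homogeneous polynomial of degree $q$. By (3.6) and (3.7),

$$V(x)\ge\|x\|^q,\qquad V(S(t)x)\le e^{-q\gamma t}V(x),\qquad V(Dx)\le\Lambda V(x).$$

The number $\ln\Lambda/(q\gamma)$ is strictly smaller than the right-hand side of (3.2). Lemma 1 with a small $\varepsilon$ completes the proof. ∎

**Remark 1.** Boundedness of $A$ is implicit in the linearization theorem of [7]. That theorem assumes a bounded coercive self-adjoint $P$ with $2\langle Ax,Px\rangle=-\|x\|^2$ on the domain of $A$. Then $\langle Px,x\rangle$ decays at most exponentially along the flow, so $\|S(1)x\|\ge\nu\|x\|$ for some $\nu>0$. By analyticity $AS(1)$ is bounded, and $\|Ax\|\le\nu^{-1}\|AS(1)\|\,\|x\|$.

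**Remark 2.** The function of [7] can lose much more than (3.2). Let $A=\operatorname{diag}(-1,-\kappa)$ on $\mathbb R^2$, and let $D$ exchange the coordinates. The Euclidean norm satisfies (3.1) with $K=1$, $\theta=0$. The Lyapunov equation gives $P=\frac12\operatorname{diag}(1,1/\kappa)$, for which $c\le2$ and $e^{-d}\ge\kappa$. Its dwell time is at least $\frac12\ln\kappa$. Theorem 1 gives a quadratic function with dwell time at most $\ln\ln\kappa+O(1)$ for every system with these constants.

## 4. Lower bounds for the dwell time

We now show that the term $\frac2q\ln\ln\kappa$ cannot be reduced.

### 4.1. Polynomials which decrease along a diagonal flow

The first lemma says that a bounded rational function is nearly constant inside a wide gap between its poles.

**Lemma 2.** *Let $\Phi$ be a rational function with at most $n\ge1$ poles, counted with multiplicity, all on the negative real axis. Suppose that $|\Phi(z)|\le M$ for $\operatorname{Re}z\ge0$ and that no pole has modulus in $(a,b)$, where $0<a<b$. If $6na\le\rho\le\rho'\le b/(6n)$, then*

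$$|\Phi(\rho)-\Phi(\rho')|\le24nM\Big(\frac a\rho+\frac{\rho'}b\Big).$$

*Proof.* Let $-\mu_j$ be the poles. The function $\Phi(z)\prod_j\frac{z+\mu_j}{z-\mu_j}$ is holomorphic and bounded in the left half-plane. On the imaginary axis its modulus is at most $M$. By the maximum principle,

$$|\Phi(z)|\le M\prod_j\Big|\frac{z-\mu_j}{z+\mu_j}\Big|,\qquad\operatorname{Re}z\le0.$$

Put $R_1:=3na$ and $R_2:=b/(3n)$. On the annulus $R_1\le|z|\le R_2$ each factor is at most $\frac{3n+1}{3n-1}$, and $\big(\frac{3n+1}{3n-1}\big)^n\le2$. Hence $|\Phi|\le2M$ on the whole annulus.

The Laurent coefficients therefore satisfy $|c_j|\le2MR_2^{-j}$ and $|c_{-j}|\le2MR_1^j$ for $j\ge1$. For $z\in[\rho,\rho']\subset[2R_1,R_2/2]$, summation gives $|\Phi(z)-c_0|\le4M(R_1/\rho+\rho'/R_2)$. Apply this at $z=\rho$ and $z=\rho'$. ∎

The next lemma is the main step. If the coordinates of $v$ are smaller than those of $w$ by a factor $\eta$, then a decreasing polynomial is small of order $\eta^2$ at $v$, whatever the signs of the coordinates. No bound on the coefficients of the polynomial is assumed.

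**Lemma 3.** *Let $m,q\ge2$ and $0<\eta\le\frac12$. Let $S(t)=\operatorname{diag}(e^{-\lambda_1t},\dots,e^{-\lambda_mt})$, where $\lambda_1>0$ and*

$$\frac{\lambda_{k+1}}{\lambda_k}\ge L\ge\big(6qm^{q+1}\eta^{-2}\big)^2,\qquad k=1,\dots,m-1.\tag{4.1}$$

*Let $v,w\in\mathbb R^m$ satisfy $|v_k|=\eta|w_k|$ for all $k$. Let $Q$ be a polynomial of degree at most $q$ with $Q(0)=0$, such that $t\mapsto Q(S(t)(v+\varepsilon w))$ is nonincreasing for each $\varepsilon\in[-1,1]$. Then*

$$Q(v)\le2q^6\eta^2M,\qquad\text{where }M:=\max_{|\varepsilon|\le1}Q(v+\varepsilon w).$$

*Proof.* Write $Q(x)=\sum_ia_ix^i$ with multi-indices $i$, and put $\mu_i:=\sum_ki_k\lambda_k$. There are at most $m+\dots+m^q\le n:=2m^q$ terms. Define

$$\Phi_\varepsilon(z):=-\int_0^\infty e^{-zt}\frac{d}{dt}Q(S(t)(v+\varepsilon w))\,dt=\sum_ia_i(v+\varepsilon w)^i\frac{\mu_i}{z+\mu_i}.$$

For $|\varepsilon|\le1$ this is the Laplace transform of a nonnegative function with integral $Q(v+\varepsilon w)$. Hence $|\Phi_\varepsilon|\le M$ in the right half-plane, and $\Phi_\varepsilon$ is nonnegative and nonincreasing on $[0,\infty)$.

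Choose auxiliary numbers $\lambda_0\in(0,\lambda_1/L]$ and $\lambda_{m+1}\ge L\lambda_m$. Put $\rho_k:=\sqrt{\lambda_k\lambda_{k+1}}$ for $0\le k\le m$, and

$$\Delta_k(\varepsilon):=\Phi_\varepsilon(\rho_{k-1})-\Phi_\varepsilon(\rho_k),\qquad k=1,\dots,m.$$

Each $\Delta_k$ is a polynomial in $\varepsilon$ of degree at most $q$. On $[-1,1]$ we have

$$\Delta_k\ge0,\qquad\sum_k\Delta_k\le M.\tag{4.2}$$

Choose $\varepsilon_k\in\{-\eta,\eta\}$ so that the $k$-th coordinate of $v+\varepsilon_kw$ vanishes. Only multi-indices with $i_k=0$ contribute to $\Phi_{\varepsilon_k}$. For these, either $\mu_i\le q\lambda_{k-1}$ or $\mu_i\ge\lambda_{k+1}$. Since $\sqrt L\ge6nq$, Lemma 2 applies with $a=q\lambda_{k-1}$, $b=\lambda_{k+1}$, $\rho=\rho_{k-1}$ and $\rho'=\rho_k$. Together with (4.1) it gives

$$\Delta_k(\varepsilon_k)\le\frac{24n(q+1)M}{\sqrt L}\le\frac{12\eta^2M}{m}.\tag{4.3}$$

The second difference $\Delta_k(0)-2\Delta_k(\varepsilon_k)+\Delta_k(2\varepsilon_k)$ equals $\eta^2$ times a value of $\Delta_k''$ on $[-1,1]$. Since $\Delta_k(2\varepsilon_k)\ge0$,

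$$\Delta_k(0)\le2\Delta_k(\varepsilon_k)+\eta^2\max_{[-1,1]}|\Delta_k''|.\tag{4.4}$$

Every polynomial $\Delta$ of degree at most $q$ satisfies on $[-1,1]$

$$\max|\Delta'|\le q^2\max|\Delta|,\qquad\max|\Delta|\le\frac{(q+1)^2}2\int_{-1}^1|\Delta|.$$

The first estimate is Markov's inequality [4]. The second follows by expansion in Legendre polynomials, which are bounded by $1$ on $[-1,1]$. Hence, by (4.2),

$$\sum_k\max|\Delta_k''|\le\frac{q^2(q-1)^2(q+1)^2}{2}\int_{-1}^1\sum_k\Delta_k\le q^6M.$$

Summing (4.4) over $k$ and using (4.3), we find

$$\Phi_0(\rho_0)-\Phi_0(\rho_m)\le(24+q^6)\eta^2M\le2q^6\eta^2M.$$

As $\lambda_0\to0$ and $\lambda_{m+1}\to\infty$, the left-hand side tends to $Q(v)$. ∎

### 4.2. An impulsive heat equation

Let $X=U=L^2(0,\pi)$ and consider

$$
\begin{cases}
x_t=x_{zz}+u,\quad x(t,0)=x(t,\pi)=0, & t\notin T,\\
x(t)=Dx^-(t)+u^-(t), & t\in T.
\end{cases}\tag{4.5}
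$$

The generator $A$ has the eigenvalues $-j^2$, $j\ge1$.

**Theorem 2.** *Let $q\ge2$ be an integer, let $m$ be a positive even integer, and let $\delta\ge0$. Suppose that*

$$\tau_*:=\frac2q\ln\frac{m}{100q^5}-\delta>0.$$

*Then there are an operator $D$ of rank two and an equivalent norm $|\cdot|$ with the following properties.*

1. *We have $|S(t)|\le e^{-t}$, $|tAS(t)|\le1$ and $|D|<e^{-\delta}$. System (4.5) is uniformly ISS over all impulse time sequences.*
2. *Every LISS-Lyapunov function of order at most $q$ for (4.5) satisfies $\tau(V)\ge\tau_*$.*
3. *Both statements remain true for the restriction of (4.5) to an $m$-dimensional subspace $E$, invariant under $A$ and $D$, on which $|A|\le m^{5qm}$.*

*Proof.* **Step 1: the system.** Put $L:=m^{2q+6}$ and $\lambda_k:=L^{k-1}$ for $k=1,\dots,m$. These numbers are perfect squares, so $A$ has normalized eigenfunctions $e_k$ with eigenvalues $-\lambda_k$. Let $E$ be their span. For $x=\sum x_ke_k+x^\perp$ with $x^\perp\perp E$, define

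$$\sigma_k(x):=x_1+\dots+x_k,\qquad|x|:=\max\{|\sigma_1(x)|,\dots,|\sigma_m(x)|,\|x^\perp\|\}.$$

By summation by parts, the operator $e_k\mapsto\mu_ke_k$ on $E$ has norm at most

$$\max_k\Big(\sum_{j<k}|\mu_j-\mu_{j+1}|+|\mu_k|\Big).$$

On $E$ this gives $|S(t)|\le e^{-t}$ and $|A|\le2\lambda_m\le m^{5qm}$. It also gives $|tAS(t)|\le2/e$, because $2/e$ is the total variation of $se^{-s}$ on $\mathbb R_+$. On $E^\perp$ the required bounds for $S(t)$ and $tAS(t)$ follow from the spectral theorem.

Put $h:=1/(6q)$ and

$$v:=\frac1m\sum_ke_k,\qquad w:=h^2\sum_k(-1)^ke_k,\qquad\sigma:=\sigma_m-2(1-h)\sigma_{m/2},$$

$$Dx:=e^{-\delta}(1-3h)\big(\sigma_m(x)\,v+h^{-1}\sigma(x)\,w\big).$$

Since $|v|=1$, $|w|=h^2$ and $|\sigma(x)|\le3|x|$, we have $|D|\le e^{-\delta}(1-9h^2)$. For every sequence $T$, variation of constants gives

$$|x(t)|\le e^{-(t-t_0)}|x(t_0)|+\Big(1+\frac1{1-|D|}\Big)\sup_s|u(s)|.$$

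This proves the first statement. The rest of the proof uses only states in $E$ and the zero input, so it also proves the third.

**Step 2: the effect of one jump.** We claim that for each $\varepsilon\in[-1,1]$ there are $t\ge0$ and $b\in[(1-3h)^2,1]$ such that

$$DS(t)v=e^{-\delta}b\,(v+\varepsilon w).\tag{4.6}$$

The function $\beta(t):=\sigma_m(S(t)v)=\frac1m\sum_ke^{-\lambda_kt}$ decreases from $1$ to $0$. Identity (4.6) holds with

$$b=(1-3h)\beta(t),\qquad\varepsilon=\varepsilon(t):=\frac{\sigma(S(t)v)}{h\beta(t)},$$

and $\varepsilon(0)=1$. Define $t_1$ by $\beta(t_1)=1-3h$. Then

$$\tfrac14\ge1-\beta(t_1)\ge\tfrac12\big(1-e^{-\lambda_{m/2+1}t_1}\big),$$

so $\lambda_{m/2+1}t_1\le1$. Thus $\lambda_kt_1\le1/L\le h$ for $k\le m/2$, and $2\sigma_{m/2}(S(t_1)v)\ge1-h$. It follows that

$$\sigma(S(t_1)v)\le1-3h-(1-h)^2\le-h,$$

and so $\varepsilon(t_1)\le-1$. The intermediate value theorem on $[0,t_1]$ proves the claim.

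**Step 3: the leading part of a Lyapunov function.** Let $V$ be a LISS-Lyapunov function of order at most $q$. Balls of $|\cdot|$ centered at zero are invariant under $S(t)$. Taking $u=0$ in Definition 1 and integrating, we obtain for all small nonzero $x\in E$ and all $t\ge0$

$$\int_{V(S(t)x)}^{V(x)}\frac{ds}{\varphi(s)}\ge t,\qquad V(Dx)\le\alpha(V(x)).\tag{4.7}$$

On $E$ write $V=Q_1+\dots+Q_q+o(\|x\|^q)$, where $Q_j$ is homogeneous of degree $j$. Let $r$ be the least index for which $Q_r$ does not vanish identically on the plane $H:=\operatorname{span}\{v,w\}$. For $x\in H$ and $\zeta\to+0$,

$$0\le V(\zeta S(t)x)\le V(\zeta x)=O(\zeta^r).$$

Hence $Q_j(S(t)x)=0$ for $j<r$, and

$$\lim_{\zeta\to+0}\zeta^{-r}V(\zeta S(t)x)=Q_r(S(t)x),\qquad x\in H,\ t\ge0.\tag{4.8}$$

In particular, $Q_r$ is nonnegative and nonincreasing along the trajectories which start in $H$.

By homogeneity and the choice of $r$, the number $M:=\max_{|\varepsilon|\le1}Q_r(v+\varepsilon w)$ is positive. The vectors $v,w$ satisfy the assumption of Lemma 3 with $\eta=36q^2/m$. We have $\eta\le\frac12$ because $m>100q^5$, and (4.1) holds because $6qm^{q+1}\eta^{-2}\le m^{q+3}$. Therefore

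$$Q_r(v)\le2592\,q^{10}m^{-2}M.\tag{4.9}$$

**Step 4: the jump rate.** Apply (4.6) to a value of $\varepsilon$ at which $M$ is attained, and put $y:=S(t)v$. Since $(1-3h)^{2q}\ge(3/4)^4>0.3$,

$$Q_r(Dy)=e^{-r\delta}b^rM>0.3\,e^{-q\delta}M.$$

Let $\Lambda:=e^{q\tau_*}=e^{-q\delta}m^2/(10^4q^{10})>1$. From $Q_r(y)\le Q_r(v)$ and (4.9) we get

$$\Lambda Q_r(y)\le0.2592\,e^{-q\delta}M<Q_r(Dy).$$

By (4.8), $V(\zeta Dy)\ge\Lambda V(\zeta y)$ for all small $\zeta>0$. The numbers $V(\zeta y)$ cover a right neighborhood of zero. Thus (4.7) implies

$$\alpha(a)\ge\Lambda a\quad\text{for all small }a>0.\tag{4.10}$$

**Step 5: the flow rate.** By Definition 2, $V(\zeta e_1)=(\nu+o(1))\zeta^{j}$ as $\zeta\to+0$, with some $\nu>0$ and $j\le q$. Fix $t\in(0,\tau_*)$. For small $a>0$ choose a small $\zeta>0$ with $V(\zeta e_1)=\Lambda a$. Since $\lambda_1=1$ and $e^{-jt}\Lambda>1$,

$$V(S(t)\zeta e_1)=(e^{-jt}+o(1))\Lambda a\ge a$$

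for all small $a$. Now (4.7) and (4.10) give

$$\int_a^{\alpha(a)}\frac{ds}{\varphi(s)}\ge\int_{V(S(t)\zeta e_1)}^{V(\zeta e_1)}\frac{ds}{\varphi(s)}\ge t.$$

Letting $a\to0$ and then $t\to\tau_*$, we obtain $\tau(V)\ge\tau_*$. ∎

**Remark 3.** For fixed $q$ the number $\tau_*$ is arbitrarily large if $m$ is large. So for the heat equation there is no bound, uniform in the jump map, on the loss caused by polynomials of a given degree.

**Remark 4.** The same loss occurs for expanding jumps. Let $m>100q^5$ and replace $e^{-\delta}$ by $e^\theta$, $\theta>0$, in the definition of $D$. If $V$ is a homogeneous polynomial of degree $q$, then $r=q$, and the proof gives $\tau(V)\ge\theta+\frac2q\ln\frac m{100q^5}$.

### 4.3. Relation between the upper and lower bounds

Let $\mathcal C(\kappa,\delta)$ be the class of linear systems (2.1), of any finite dimension, which satisfy (3.1) in some norm with $K=1$ and $\theta=-\delta$. We compare Theorems 1 and 2 through two quantities.

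- $\Theta_q(\kappa)$ is the supremum over $\mathcal C(\kappa,0)$ of $\inf_V\max\{\tau(V),0\}$, where $V$ ranges over the LISS-Lyapunov functions of order at most $q$.
- For $\delta>0$, $q_\delta(\kappa)$ is the least even $q$ such that every system in $\mathcal C(\kappa,\delta)$ has a polynomial exponential ISS-Lyapunov function of degree at most $q$ with $c,d>0$.

**Theorem 3.** *For all even $q\ge2$ and all $\kappa\ge16$, with $\ell=1+\ln(1+\kappa)$,*

$$\frac2q\ln\frac{\ln\kappa}{1000\,q^6\ln\ln\kappa}\ \le\ \Theta_q(\kappa)\ \le\ \frac{\ell}{\ell-1}\cdot\frac2q\ln(4q\ell).\tag{4.11}$$

*For fixed even $q$ and fixed $\delta>0$, as $\kappa\to\infty$,*

$$\Theta_q(\kappa)\sim\frac2q\ln\ln\kappa,\qquad q_\delta(\kappa)\sim\frac2\delta\ln\ln\kappa.$$

*Proof.* The upper bound is Theorem 1. Denote the left-hand side of (4.11) by $\Theta_-$, and suppose that $\Theta_->\delta\ge0$. Put $M:=\ln\kappa/(5q\ln\ln\kappa)$, so that $M>200q^5$. Let $m$ be the largest even integer not exceeding $M$. Then $m\ge M/2$, and $m^{5qm}\le\kappa$ because $m\le\ln\kappa$.

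Theorem 2 now provides a system in $\mathcal C(\kappa,\delta)$ such that

$$\tau(V)\ge\Theta_--\delta>0\tag{4.12}$$

for every $V$ of order at most $q$. With $\delta=0$ this proves the lower bound in (4.11), which is trivial when $\Theta_-\le0$. The asymptotics of $\Theta_q$ follows.

Now fix $\delta,\nu>0$ and take even numbers $q=(\nu+o(1))\ln\ln\kappa$. Both $\Theta_-$ and $\frac2q\ln(4q\ell)$ tend to $2/\nu$. If $\nu>2/\delta$, then for large $\kappa$ Theorem 1 gives every system in $\mathcal C(\kappa,\delta)$ a function of degree $q$ with $\tau(V)<0$, that is, with $d>0$. If $\nu<2/\delta$, then (4.12) excludes such a function for some system in the class. This proves the asymptotics of $q_\delta$. ∎

## 5. Systems with an unbounded generator

For every exponentially stable semigroup, the quadratic function $\int_0^\infty\|S(t)x\|^2dt$ is positive and decreases along the flow. It need not be coercive. One might hope to extend Theorem 1 to unbounded generators by giving up coercivity in the same way. The following example shows that this is impossible.

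**Theorem 4.** *On every separable infinite-dimensional real Hilbert space there are a compact analytic semigroup $S(t)$ and an operator $D$ of rank one with the following properties.*

1. *In an equivalent norm, $|S(t)|\le e^{-t}$, $|tAS(t)|\le1$ and $|D|\le\frac12$. Every linear system (2.1) with these $A,D$ is uniformly ISS over all impulse time sequences.*
2. *There is no polynomial $V$ with $V(0)=0$, of any degree, such that for some $\Lambda>0$, all small $x\ne0$ and all $t\ge0$*

$$V(x)>0,\qquad V(S(t)x)\le V(x),\qquad V(Dx)\le\Lambda V(x).\tag{5.1}$$

*Proof.* The space has a conditional Schauder basis $(f_k)$ [10, Section 2.b]. This means that changes of signs of the coefficients are not uniformly bounded on finite linear combinations. The same is true after finitely many basis vectors are removed.

We can therefore choose successive disjoint finite intervals $I_2,I_3,\dots$ of indices, with $m_j\ge2$ elements, and unit vectors $v^j,w^j\in\operatorname{span}\{f_k:k\in I_j\}$ whose coefficients satisfy

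$$|v^j_k|=\eta_j|w^j_k|,\qquad0<\eta_j\le j^{-j}.$$

Choose $1=\lambda_1<\lambda_2<\dots\to\infty$ so that (4.1) holds within $I_j$ for $m=m_j$, $q=j$ and $\eta=\eta_j$.

Let $\Pi_k$ be the partial sum projections of the basis. The norm $|x|:=\sup_k\|\Pi_kx\|$ is equivalent to $\|\cdot\|$, and $|\Pi_k|\le1$. For a sequence $\mu_k\to0$ of bounded variation, the operator $\sum_k(\mu_k-\mu_{k+1})\Pi_k$ maps $f_k$ to $\mu_kf_k$. It is compact, and its norm is at most $\sum_k|\mu_k-\mu_{k+1}|$.

Hence $S(t)f_k:=e^{-\lambda_kt}f_k$ defines a compact $C_0$-semigroup with $|S(t)|\le e^{-t}$ and $|tAS(t)|\le2/e$. These bounds imply analyticity [15, Section 2.5].

The vectors $jv^j$ are unbounded. By the uniform boundedness principle there is $y\in X$ with $|\langle v^j,y\rangle|\ge1/j$ for infinitely many $j$. Put $Dx:=\nu\langle x,y\rangle f_1$, with $\nu>0$ so small that $|D|\le\frac12$. Uniform ISS follows as in Step 1 of the proof of Theorem 2.

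Suppose that a polynomial $V$ of degree at most $q$, where $q\ge2$, satisfies (5.1) in a closed ball of $|\cdot|$ centered at zero. This ball is invariant under $S(t)$ and $D$. Choose $a>0$ so that it contains all $x$ with $\|x\|\le2a$, and let $M$ be the supremum of $V$ on the ball.

For $j\ge q$, Lemma 3 applied to $V(a\,\cdot)$ on the span of $\{f_k:k\in I_j\}$ gives

$$V(av^j)\le2q^6Mj^{-2j}.$$

The function $V(\zeta f_1)$ is a polynomial in $\zeta$ of degree at most $q$, positive at the nonzero points of the ball. Hence $V(\zeta f_1)\ge b|\zeta|^q$ there, for some $b>0$. For infinitely many $j$ we obtain

$$b\,(a\nu/j)^q\le V(aDv^j)\le\Lambda V(av^j)\le2\Lambda q^6Mj^{-2j}.$$

This is false for large $j$. ∎

## 6. Concluding remarks and open questions

Under assumption (3.1) with a fixed analyticity constant, the linearization method of [7] can be improved. Its quadratic function may lose $\frac12\ln\kappa$ in dwell time. A quadratic function adapted to the jump loses at most $\ln\ln\kappa+O(1)$, and a polynomial of even degree $q$ at most $\frac2q\ln\ln\kappa+O(1)$. The impulsive heat equation shows that these leading terms cannot be reduced, even with non-homogeneous functions or nonlinear rates.

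For fixed $q$ the two sides of (4.11) differ by a term of order $\ln\ln\ln\kappa$. It comes from the separation of eigenvalues required in Lemma 3, and we do not know whether it can be removed.

Our results concern time-independent Lyapunov functions and stabilizing flows. It would be interesting to find the corresponding bounds for timer-dependent polynomial functions, as in [5, 6], and for unstable flows which are stabilized by the jumps.

## References

[1] A. A. Ahmadi, R. Jungers, *Lower bounds on complexity of Lyapunov functions for switched linear systems*, arXiv:1504.03761.

[2] J.-B. Baillon, Ph. Clément, *Examples of unbounded imaginary powers of operators*, J. Funct. Anal. 100 (1991).

[3] V. D. Blondel, Yu. Nesterov, *Computationally efficient approximations of the joint spectral radius*, SIAM J. Matrix Anal. Appl. 27 (2005).

[4] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

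[5] C. Briat, *Dwell-time stability and stabilization conditions for linear positive impulsive and switched systems*, arXiv:1608.02741.

[6] C. Briat, F. Ferrante, C. Prieur, *Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions*, arXiv:2607.17260.

[7] S. Dashkovskiy, A. Mironchenko, *Input-to-state stability of nonlinear impulsive systems*, SIAM J. Control Optim. 51 (2013); arXiv:1212.5481. Theorem numbers refer to the arXiv version.

[8] M. Della Rossa, A. Tanwani, *Converse Lyapunov results for stability of switched systems with average dwell-time*, arXiv:2405.03560.

[9] J. P. Hespanha, D. Liberzon, A. R. Teel, *Lyapunov conditions for input-to-state stability of impulsive systems*, Automatica 44 (2008).

[10] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.

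[11] P. Mason, U. Boscain, Y. Chitour, *Common polynomial Lyapunov functions for linear switched systems*, SIAM J. Control Optim. 45 (2006).

[12] A. Mironchenko, F. Schwenninger, *Coercive quadratic converse ISS Lyapunov theorems for linear analytic systems*, arXiv:2303.15093.

[13] D. J. Newman, *Derivative bounds for Müntz polynomials*, J. Approx. Theory 18 (1976).

[14] P. A. Parrilo, A. Jadbabaie, *Approximation of the joint spectral radius using sum of squares*, Linear Algebra Appl. 428 (2008).

[15] A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.

[16] F. Schwenninger, *On measuring unboundedness of the $H^\infty$-calculus for generators of analytic semigroups*, J. Funct. Anal. 271 (2016); arXiv:1502.01535.

[17] P. Vitse, *A Besov class functional calculus for bounded holomorphic semigroups*, J. Funct. Anal. 228 (2005).
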